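\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{algorithmic,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\LOD}{\mathrm{LOD}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\emax}{\epsilon_{\max}}

\begin{document}

\title{The Sharp Threshold for Group Testing with Log-Normal Viral Loads, a Limit of Detection and Dispensing Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

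\begin{abstract}
Pooling saves tests, but it can dilute a positive sample below the limit of detection (LOD). Li, Chai, Rao and Zhang modeled this effect with log-normal viral loads and liquid dispensing errors, and stated that $\cO(k\log n)$ Bernoulli pools identify $k$ positives among $n$ samples. In this work, we determine the optimal number of non-adaptive tests in their model, including the leading constant, for $k=\lceil n^\theta\rceil$ and all detection limits outside finitely many narrow windows, provided that the weakest positive tolerates a dilution of $\ln^2 n$. The optimum is the Boolean group testing threshold plus an explicit cost of finding the weakest positives. It is attained by a ladder of geometrically growing pools and a polynomial-time decoder that needs only an upper bound on the sparsity level. With fewer tests, every design and decoder fails with probability tending to one, even if the sparsity level is known. In particular, $\cO(k\log n)$ tests suffice if and only if the weakest positive tolerates a dilution of order $n/(k\sqrt{\log n}\log\log n)$. This sharpens the earlier guarantee and also corrects it, since it does not hold in the generality stated.
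\end{abstract}

\section{Introduction}
Screening at the start of an outbreak aims to find a few infected individuals in a large population with a limited supply of assays. Viral loads differ by orders of magnitude between individuals. A pool that is efficient for a typical positive sample may therefore be far too large for a weak one, and exact identification requires finding both.

Group testing goes back to Dorfman \cite{dorfman}; see \cite{survey} for a survey. In the Boolean model, a pool is positive exactly when it contains a positive sample. For $k=\lceil n^\theta\rceil$ with $0<\theta<1$, Coja-Oghlan et al.\ \cite{optimal} proved that the optimal number of non-adaptive tests is asymptotic to
\begin{equation}\label{eq:m0}
 m_0=\max\left\{k\log_2\frac nk,\ \frac{k\ln k}{\ln^2 2}\right\},
\end{equation}
and attained it in polynomial time. For particular random designs, sharp results are also known for independently flipped outcomes \cite{chen,noisy} and for tests that require several positives \cite{thr1,thr2}. Selectable thresholds are studied in \cite{select}. In these models all positive samples behave alike.

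Dilution is often represented by a cap on the pool size. Katona \cite{katona} treated one positive, and Gandikota et al.\ \cite{gandikota}, Gebhard et al.\ \cite{gebhard} and Tan et al.\ \cite{tan} treated many. Gerbner et al.\ \cite{gerbner} studied adaptive search when a pool is positive only if the fraction of positives in it is large enough. The false negative rates caused by realistic load distributions were examined in \cite{brault,lin}.

The closest work is that of Li, Chai, Rao and Zhang \cite{source}, whose model we adopt. A companion paper \cite{companion} considers the LOD without dispensing errors. Theorems~1 and~2 of \cite{source} state that, under an upper bound on the pooling probability $p$, score-based decoders fail with probability at most $\delta$ after $\cO\big(\log(n/\delta)/(p(1-p)^{2k})\big)$ Bernoulli tests. No converse is given there. Moreover, a sample carries the same load into all of its pools, so dilution errors do not average out over repeated tests. As Remark~\ref{rem:source} explains, those two theorems need an additional hypothesis for this reason.

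We determine how many tests the model requires. Our contributions are the following.
\begin{enumerate}
\item We construct a ladder design and a blind polynomial-time decoder that use about $m_0+m_1$ tests, where $m_1$ is the explicit quantity in \eqref{eq:m1} (Theorem~\ref{thm:upper}).
\item We prove a matching strong converse for all non-adaptive designs, with no restriction on pool sizes (Theorem~\ref{thm:lower}). Bounds for capped pools do not give this result, because a weak positive can tip a large pool that other positives have brought close to the LOD.
\item We find the exact range in which $\cO(k\log n)$ tests suffice, and the smaller range in which Bernoulli designs are order-optimal (Corollaries~\ref{cor:regimes} and~\ref{cor:bernoulli}).
\end{enumerate}

Section~\ref{sec:problem} describes the model. Section~\ref{sec:upper} presents the design and decoder, and Section~\ref{sec:lower} the converse. Section~\ref{sec:numerical} revisits the simulations of \cite{source}, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

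\textit{Notation:} We write $[n]=\{1,\ldots,n\}$ and $t_+=\max\{t,0\}$. The indicator function is $\mathbb I(\cdot)$, and $\Phi$ is the standard Gaussian distribution function. Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. The relation $a\sim b$ means $a/b\to1$, and ``w.h.p.''\ means with probability $1-o(1)$.

\section{Problem Formulation}\label{sec:problem}
\subsection{System Model}
Let $\cS\subseteq[n]$ be the set of positive samples. The loads satisfy $x_j=0$ for $j\notin\cS$, and $\log_{10}x_j\sim\mathcal N(\mu_x,\sigma_x^2)$ independently for $j\in\cS$. A design is a list of pools $\cP_1,\ldots,\cP_m\subseteq[n]$ chosen independently of $x$. As in \cite{source}, the outcomes are
\begin{equation}\label{eq:model}
 y_i=\mathbb I\left(\frac{\sum_{j\in\cP_i}(1+\epsilon_{i,j})x_j}{\sum_{j\in\cP_i}(1+\epsilon_{i,j})}\ge\LOD\right),\qquad i=1,\ldots,m,
\end{equation}
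where the $\epsilon_{i,j}$ are independent $\mathcal N(0,\sigma_\epsilon^2)$ variables conditioned to lie in $[-\emax,\emax]$. The denominator is the \emph{volume} of the pool. Empty pools are negative.

We fix $\theta,\emax\in(0,1)$ and $\sigma_x,\sigma_\epsilon>0$, and put $k=\lceil n^\theta\rceil$. The parameters $\mu_x$ and $\LOD>0$ may depend on $n$. Define the \emph{reach} $\lambda_j$ of sample $j$ and a constant $\kappa$ by
\[
 \lambda_j=\frac{(1-\emax)x_j}{\LOD},\qquad \kappa=\frac{1+\emax}{(1-\emax)^2}.
\]
A pool is positive whenever the total reach of its members is at least its volume. For all values of the dispensing errors,
\begin{equation}\label{eq:sure}
 \sum_{j\in\cP_i}\lambda_j\ge2|\cP_i|>0\ \Longrightarrow\ y_i=1,\qquad\quad
 \kappa\sum_{j\in\cP_i}\lambda_j<|\cP_i|\ \Longrightarrow\ y_i=0.
\end{equation}

\subsection{Problem Formulation}
We seek the least $m$ for which $\cS$ can be recovered exactly from the design and $y$. The answer is governed by the $1/k$-quantile of the reach,
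\begin{equation}\label{eq:D}
 D=\frac{1-\emax}{\LOD}\,10^{\mu_x+\sigma_x\Phi^{-1}(1/k)}.
\end{equation}
We assume throughout that $D\ge\ln^2n$. Put
\[
 g=\frac{\sqrt{2\ln k}}{\sigma_x\ln10},\qquad u=\max\left\{1,\ln\frac{n}{kD}\right\}.
\]
For an integer $r\ge1$, define
\begin{equation}\label{eq:m1}
 m_1(r)=\frac nD\,\psi_r,\qquad \psi_r=r-1+\frac1{1-e^{-u/g}}.
\end{equation}
We often use the elementary bounds
\begin{equation}\label{eq:psi}
 \max\{1,g/u\}\le\psi_r\le r+g/u.
\end{equation}
Our upper and lower bounds on the number of tests are
\begin{equation}\label{eq:mpm}
 m_\pm=m_0+m_1(r_\pm),\qquad r_\pm=\left\lceil\frac{\ln n\pm\ln^{2/3}n}{\ln(k+n/D)}\right\rceil .
\end{equation}
The integers $r_\pm$ are bounded and differ by at most one, so $0\le m_+-m_-\le n/D$. By \eqref{eq:psi}, $m_+\sim m_-$ whenever $u=o(g)$. In the remaining range, $m_+=m_-$ unless $D$ is within a factor $\exp(\cO(\ln^{2/3}n))$ of $n^{1-1/i}$ for an integer $1\le i\le1/\theta$. These are the windows mentioned in the abstract.

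\section{Blind Decoding Algorithm with Ladder Pooling}\label{sec:upper}
In this section, $k$ is only an upper bound on $|\cS|$. We first identify the weak positives. We then use them to repair the outcomes of an optimal Boolean design.

\subsection{Ladder Support Recovery Algorithm}
Let $N(t)=k\,\PP(\lambda\le De^t)$, where $\lambda$ is the reach of a positive sample. The first lemma shows that the smallest of $k$ reaches is close to $D$, and counts the reaches just above it.

\begin{lemma}\label{lem:loads}
We have $\ln N(t)\le(1+o(1))gt$ uniformly for $t\ge0$, and $\ln N(t)=(1+o(1))gt$ uniformly on bounded subsets of $\mathbb R$. W.h.p.\ all reaches are at most $Dn^{o(1)}$.
\end{lemma}

The second lemma is the achievability theorem of \cite{optimal}, adapted to unknown sparsity.

\begin{lemma}\label{lem:boolean}
For every $\eta>0$ there are a constant $C_0$, a random design with at most $(1+\eta)m_0$ pools of size at most $C_0n/k$, and a polynomial-time decoder with the following property. Uniformly over $\cS$ with $|\cS|\le k$, the decoder recovers $\cS$ w.h.p.\ from the Boolean outcomes $\mathbb I(\cP_i\cap\cS\ne\emptyset)$.
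\end{lemma}
\begin{proof}[Proofs]
See Appendix~\ref{app:prelim}.
\end{proof}

Fix $\eta\in(0,1/2)$ and let $r=r_+$. If $D>n/(k\ln^{1/4}n)$, we build the design with $D$ lowered to this value and $u$ changed accordingly, keeping $r$. Set
\[
 \Gamma=\big\lceil\min\{C_0n/k,\ D\ln^2n\}\big\rceil,\qquad H=\ln\frac{2\Gamma}D,\qquad
 \Delta=(1-\eta)\frac ug,\qquad L=r+\left\lceil\frac{H+1}{\Delta}\right\rceil .
\]
The design has three parts, all tested in a single stage.
\begin{enumerate}
\item \emph{Core.} Split each pool of the design in Lemma~\ref{lem:boolean} into as few pieces of size at most $\Gamma$ as possible. Test every piece.
\item \emph{Ladder.} For each layer $\ell\in[L]$, put
\[
 t_\ell=\min\{(\ell-r)_+\Delta,\ \sqrt H\},\qquad B_\ell=\lceil ne^{2\eta-t_\ell}/D\rceil .
\]
Assign each sample independently to one of $B_\ell$ \emph{blocks}, chosen uniformly. Test every block.
\item \emph{Checks.} For each layer, partition its blocks uniformly at random into $B=\lceil n/(4\kappa\Gamma)\rceil$ groups whose cardinalities differ by at most one. Test the union of each group as a \emph{check pool}. Do this $R=\lceil\ln^{1/4}n\rceil$ times independently.
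\end{enumerate}

Stacked random partitions with one pool size are standard for capped pools \cite{tan}. Here the sizes grow geometrically, for the following reason. A weak positive shares its block with another positive with probability about $e^{-u}$. By Lemma~\ref{lem:loads}, raising the reach by a factor $e^{u/g}$ multiplies the number of positives by about $e^u$. One further layer is thus needed at each such step, and summing the costs gives \eqref{eq:m1}.

The check pools use dilution on purpose. A positive block inside a negative check pool must contain a positive of small reach. Such blocks are rare, so $r$ of them suffice to identify a sample.

\begin{algorithm}
\caption{Ladder Support Recovery Algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The design and its outcomes $y$.
\ENSURE Estimated support set $\hat\cS$.
\STATE Flag every positive block that belongs to a negative check pool of its layer.
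\STATE Let $\hat\cW$ be the set of samples whose block is flagged in at least $r$ layers.
\STATE Give a pool of the Boolean design the value $1$ if it meets $\hat\cW$ or has a positive piece, and $0$ otherwise.
\RETURN the output $\hat\cS$ of the decoder of Lemma~\ref{lem:boolean} on these values.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Performance Guarantees}
\begin{theorem}[Unknown Sparsity Level]\label{thm:upper}
For every $\delta>0$ there is $\eta>0$ such that the ladder design has at most $(1+\delta)m_+$ tests and Algorithm~\ref{alg} satisfies
\[
 \PP(\hat\cS=\cS)=1-o(1),
\]
uniformly over all $\cS$ with $|\cS|\le k$. The algorithm runs in polynomial time.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
The proof uses only that the dispensing errors are independent, centered and bounded by $\emax$. It therefore covers the noiseless case $\emax=0$. If $D=\Omega(n/k)$, then $m_+\sim m_0<2.09\,k\ln n$. With the probability gap guaranteed in \cite[Lemma~1]{source}, the bounds stated there require at least $16e\,k\ln n$ tests for known sparsity and $64e\,k\ln n$ for unknown sparsity.
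\end{remark}

\section{Lower Bound for Arbitrary Pooling Designs}\label{sec:lower}
In this section, $\cS$ is a uniformly random $k$-subset of $[n]$ and the decoder knows all parameters. We say that \emph{recovery fails} if every decoder has success probability $o(1)$. We abbreviate $m_1=m_1(r_-)$.

\subsection{Necessary Numbers of Large and Small Pools}
Typical positives require pools of size $\Omega(n/k)$, whereas the weakest require pools of size $\cO(D)$. The next two lemmas count these pools separately, which is why the two costs add.

\begin{lemma}\label{lem:large}
Fix $\delta\in(0,1)$ and suppose that $m+n/D=\cO(k\ln n)$. If, for some $\xi=o(1)$, at most $(1-\delta)m_0$ pools have size greater than $\xi n/k$, then recovery fails.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:large}.
\end{proof}

\begin{lemma}\label{lem:small}
Fix $\delta\in(0,1)$ and suppose that $u\to\infty$ and $m=\cO(m_1)$. If, for every constant $C$ and all large $n$, at most $(1-\delta)m_1$ pools have size at most $CD$, then recovery fails.
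\end{lemma}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

\subsection{Theoretical Performance Limits}
\begin{theorem}[Known Sparsity Level]\label{thm:lower}
Fix $\delta\in(0,1)$. Uniformly over all designs with $m\le(1-\delta)m_-$ tests and all decoders, deterministic or randomized,
\[
 \PP(\hat\cS=\cS)=o(1).
\]
\end{theorem}

Let $m^*$ be the least number of tests that permits success probability $1/2$. Any other fixed level in $(0,1)$ gives the same conclusions.

\begin{corollary}\label{cor:regimes}
We have $(1-o(1))m_-\le m^*\le(1+o(1))m_+$. With $c_n=n/(kD\sqrt{\ln n}\ln\ln n)$, the following hold.
\begin{enumerate}
\item $m^*=\cO(k\ln n)$ if and only if $c_n=\cO(1)$. If $c_n\to c\in[0,\infty)$, then
\[
 m^*\sim m_0+\frac{2c\sqrt{2\theta}}{\sigma_x\ln10}\,k\ln n .
\]
\item If $c_n\to\infty$ and $u=o(g)$, then $m^*\sim ng/(Du)$.
\item If $D=n^{\gamma+o(1)}$, where $0<\gamma<1-\theta$ and $1/(1-\gamma)$ is not an integer, then $m^*\sim\lceil1/(1-\gamma)\rceil\,n/D$.
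\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:bernoulli}
Consider Bernoulli designs, in which each sample joins each pool independently with probability $p\le1/2$. If $D=\Omega(n/k)$, some such design with $\cO(m^*)$ tests permits recovery w.h.p. If $D=o(n/k)$, recovery fails for every such design with $\cO(m^*)$ tests.
\end{corollary}
\begin{proof}[Proofs]
See Appendix~\ref{app:lower} for Theorem~\ref{thm:lower} and both corollaries.
\end{proof}

\begin{remark}\label{rem:source}
The proofs of \cite[Theorems~1 and~2]{source} apply Bernstein's inequality to the $m$ contributions to a score. These are independent only conditionally on $x$, whereas the means used are averaged over $x$. The statements themselves are affected. For fixed $n$ and $k$, all loads are below the LOD with probability $\Phi((\log_{10}\LOD-\mu_x)/\sigma_x)^k>0$. Every test is then negative, so increasing $m$ cannot make the error probability arbitrarily small.

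The difficulty persists as $n\to\infty$. Let $10^{\mu_x}/\LOD=Cn/k$ for a large constant $C$. The hypotheses of \cite[Lemma~1]{source} hold with their parameter $d_T=n/k$ and with $p=c/k$ for a small constant $c$, so the stated guarantee is $\cO(k\log n)$ tests. However, \eqref{eq:D} gives $n/D=k\exp(\Theta(\sqrt{\ln n}))$. By Theorem~\ref{thm:lower}, every design with $\cO(k\log n)$ tests fails. Corollary~\ref{cor:bernoulli} supplies the missing hypothesis, namely $D=\Omega(n/k)$.
\end{remark}

\section{Numerical Comparison}\label{sec:numerical}
We report no new simulations, but the role of the weakest positive is visible in those of \cite{source}. They use $n=5000$, $k=10$, $p=1/32$, $\mu_x=6.39$, $\sigma_x=1.83$ and 300 trials. The table compares the reported success rates with the probability $\Phi((\mu_x-\log_{10}(np\,\LOD))/\sigma_x)^k$ that every positive is detectable on its own in a pool of size $np$. This comparison is only an illustration and is not used in any proof.
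\begin{center}
\begin{tabular}{lcccc}
\hline
$\LOD$ & 1 & 10 & 50 & 100\\
\hline
Success rate reported in \cite{source} & 0.91 & 0.70 & 0.41 & 0.31\\
Probability that every positive is detectable & 0.90 & 0.66 & 0.41 & 0.29\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}
We showed that non-adaptive exact recovery under dilution costs the Boolean optimum plus a separate geometric sum for the weakest positives. A blind polynomial-time decoder attains this total. The dispensing errors enter the threshold through $\emax$ but not through $\sigma_\epsilon$. Three cases are left open: the additive gap of $n/D$ inside the windows described after \eqref{eq:mpm}, the range $D<\ln^2n$, and the converse for perfectly accurate dispensing.

\appendices
\section{Proofs of Lemmas~\ref{lem:loads} and~\ref{lem:boolean}}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:loads}]
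Let $s=\sigma_x\ln10$ and $z=-\Phi^{-1}(1/k)\sim\sqrt{2\ln k}$. Then $\ln(\lambda/D)=s(z+G)$ with $G$ standard Gaussian, so $N(t)=\Phi(t/s-z)/\Phi(-z)$. The function $\ln N$ is concave and vanishes at $0$. By the asymptotics of Mills' ratio, its derivative is $(1+o(1))z/s=(1+o(1))g$ uniformly for bounded $t$. This gives the first two claims. The last holds because the maximum of $k$ standard Gaussians is w.h.p.\ at most $2\sqrt{\ln k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boolean}]
We use \cite[Theorem~1.2]{optimal}: for every $\eta>0$, a random design with at most $(1+\eta)m_0$ Boolean tests allows the polynomial-time algorithm SPIV to recover a uniformly random $\lceil n^\theta\rceil$-set w.h.p. In that design \cite[Section~4]{optimal}, samples choose their pools independently and each pool has expected size $\cO(n/k)$. By the Chernoff bound, w.h.p.\ all pools have size $\cO(n/k)$. If this fails, we discard the design and count an error.

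Add $2k$ dummy samples, which exist only in the decoder's computation. Put $n'=n+2k$ and $k'=\lceil (n')^\theta\rceil$, so that $k\le k'\le2k$ and $k'\sim k$. Take the above design for $n'$ samples and parameter $\eta/2$, and permute the samples uniformly. Let $\cV_h$ consist of the first $k'-h$ dummies.

For $h=0,\ldots,k$, set the outcome of each pool meeting $\cV_h$ to $1$ and run SPIV. Accept $h$ if the output is $\cT\cup\cV_h$, where $\cT$ is a set of $h$ real samples that reproduces the original Boolean outcomes. Return $\cT$ for the least accepted $h$.

After the permutation, $\cS\cup\cV_{|\cS|}$ is a uniform $k'$-set. Hence w.h.p.\ SPIV decodes it correctly, and $h=|\cS|$ is accepted with $\cT=\cS$. Suppose that a smaller $h$ is accepted, with set $\cT$. Then $\cS\cup\cV_{|\cS|}$ has the same outcome vector as $\cT\cup\cV_{|\cS|}$, which has fewer than $k'$ elements. Fix the unpermuted design and any randomness of SPIV. There are at most $\sum_{i<k'}\binom{n'}i=o\big(\binom{n'}{k'}\big)$ such outcome vectors, and each is decoded correctly for at most one $k'$-set. Correct decoding together with a smaller accepted $h$ therefore has probability $o(1)$.
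\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Lowering $D$ preserves the upper bounds on $N$ in Lemma~\ref{lem:loads}, and we use no lower bound on $N$ here. If $D$ is lowered, the new value of $m_1(r)$ is $\cO(k\ln^{3/4}n)=o(m_0)$. We may therefore work with the value of $D$ used in the design. For this value, $n/D$ is at least half the original $k+n/D$. Thus
\begin{equation}\label{eq:rplus}
 r\ln(n/D)\ge\ln n+\ln^{2/3}n-\cO(1).
\end{equation}
Also $u=\ln(n/(kD))\to\infty$, $H\to\infty$, $H\le u+\cO(1)$ and $H=\cO(\ln\ln n)$. It follows that $L=\cO(1+gH/u)=\cO(g)$.

\subsection{Number of Tests}
If $\Gamma\ge C_0n/k$, no pool is split and the core has at most $(1+\eta)m_0$ tests. Otherwise $\Gamma\ge D\ln^2n$, and the core has $\cO(m_0n/(k\Gamma))=o(n/D)$ tests.

Concavity gives $1-e^{-\Delta}\ge(1-\eta)(1-e^{-u/g})$, and \eqref{eq:psi} gives $Le^{-\sqrt H}=o(\psi_r)$. The number of blocks is therefore at most
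\[
 L+e^{2\eta}\frac nD\left(r-1+\frac1{1-e^{-\Delta}}+Le^{-\sqrt H}\right)
 \le\left(\frac{e^{2\eta}}{1-\eta}+o(1)\right)m_1(r).
\]
The number of check pools is $LRB=\cO(\ln^{3/4}n)\,(k+n/(D\ln^2n))=o(m_0+m_1(r))$. For small $\eta$, the total is at most $(1+\delta)m_+$.

\subsection{Pool Sizes}
The size and the volume of a block in layer $\ell$ are sums of independent variables in $[0,2]$, with mean $n/B_\ell=\Omega(\ln^2n)$. By the Chernoff bound, w.h.p.\ they are $(1+o(1))n/B_\ell$ for all blocks simultaneously. Moreover, $B\to\infty$ and $B_\ell/B=\Omega(e^{H-\sqrt H})\to\infty$. Hence the following event $\mathcal G$ holds w.h.p.: every block in layer $\ell$ has volume at most $De^{t_\ell-\eta}$, and every check pool has size between $2\kappa\Gamma$ and $5\kappa\Gamma$.

\subsection{No Negative Sample Is Selected}
Let $\cW'=\{j\in\cS:\lambda_j<10\kappa\Gamma\}$. On $\mathcal G$, a flagged block contains a positive sample that lies in a negative check pool. By \eqref{eq:sure}, this sample belongs to $\cW'$. Lemma~\ref{lem:loads} and Markov's inequality give $|\cW'|\le\exp(\cO(g\ln\ln n))$ w.h.p.

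Fix such loads. A negative sample shares its block with a member of $\cW'$ with probability at most $|\cW'|De^{\sqrt H}/n$, independently in each layer. By \eqref{eq:rplus}, the expected number of negative samples that do so in at least $r$ layers is at most
\[
 nL^r\big(|\cW'|De^{\sqrt H}/n\big)^r\le\exp\big(-\ln^{2/3}n+\cO(g\ln\ln n)\big)=o(1).
\]
Thus $\hat\cW\subseteq\cS$ w.h.p.

\subsection{Every Weak Positive Is Selected}
Let $\cW=\{j\in\cS:\lambda_j<2\Gamma\}$. Call a layer \emph{clean} for $j\in\cS$ if one of its $R$ check pools containing $j$ has no other positive. For fixed $j$, these events are independent across layers and independent of the loads.

The block of $j$ contains another positive with probability at most $k/B_\ell\le e^{\sqrt H-u}=o(1)$. Suppose that it does not. In one check partition, the other blocks in its group form a uniform set of some cardinality $b\le B_\ell/B$. They avoid all positives with probability at least
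\[
 \big(1-k/(B_\ell-b)\big)^b\ge e^{-2k/B}.
\]
Put $f=1-e^{-2k/B}$. Since $k/B=\cO(k\Gamma/n)$, the number $f$ is bounded away from $1$ and is $\cO(e^{-u}\ln^2n)$. The first fact gives $f^R\le e^{-u}$ when $u\le5\ln\ln n$, and the second gives the same bound when $u>5\ln\ln n$. A layer is therefore unclean for $j$ with probability at most $2e^{\sqrt H-u}$.

Since $N(-\eta)=o(1)$, w.h.p.\ every $j\in\cW$ satisfies
\begin{equation}\label{eq:class}
 De^{i\Delta-\eta}\le\lambda_j<De^{(i+1)\Delta-\eta}
\end{equation}
for an integer $0\le i\le L-r$. On $\mathcal G$, the blocks of such a sample in the first $r+i$ layers are positive. By \eqref{eq:sure}, a check pool whose only positive is $j$ is negative. So $j\notin\hat\cW$ requires at least $i+1$ of these $r+i$ layers to be unclean.

The expected number of positives satisfying \eqref{eq:class} is at most $N((i+1)\Delta)\le e^{(1-\eta+o(1))u(i+1)}$. Also $\binom{r+i}{i+1}\le r^{i+1}$. The probability of missing a member of $\cW$ is thus at most
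\[
 o(1)+\sum_{i\ge0}\Big(2r\,e^{\sqrt H-\eta u+o(u)}\Big)^{i+1}=o(1).
\]

We conclude that w.h.p.\ $\cW\subseteq\hat\cW\subseteq\cS$. By \eqref{eq:sure}, every core piece meeting $\cS\setminus\cW$ is positive, and every piece disjoint from $\cS$ is negative. Step~3 of Algorithm~\ref{alg} then produces exactly the Boolean outcomes of $\cS$, and Lemma~\ref{lem:boolean} applies. All steps take polynomial time.\qed

\section{Auxiliary Lemmas for the Lower Bound}\label{app:tools}
By conditioning on their randomness, we may take the design and the decoder to be deterministic. Given $x$, the outcomes are independent. Write $Q_i(\cdot\mid x)$ for the law of $y_i$, and $x^{(j)}$ for $x$ with its $j$-th entry set to zero. Call $j\in\cS$ \emph{$(h,K)$-hidden} if there is a set $\cE$ of at most $h$ tests such that
\[
 \prod_{i\notin\cE}Q_i(y_i\mid x)\le K\prod_{i\notin\cE}Q_i(y_i\mid x^{(j)}).
\]

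\begin{lemma}\label{lem:hidden}
For $t\in\mathbb R\cup\{\infty\}$, with $N(\infty)=k$,
\[
 \PP\big(\hat\cS=\cS\text{ and some $j\in\cS$ with $\lambda_j\le De^t$ is $(h,K)$-hidden}\big)
 \le\frac{N(t)K(2m+1)^h}{n-k+1}.
\]
\end{lemma}
\begin{proof}
Order the positives uniformly at random. The probability is at most $k$ times that of the same event with $j$ required to be the last positive. Condition on the load of that positive and on the vector $x'$ formed by the other $k-1$ positives. The position $j$ is uniform among $n-k+1$ values. If $j$ is hidden at the outcome $y$, then
\[
 \PP(y\mid x)\le K\nu(y),\qquad\text{where}\quad\nu(y)=\sum_{|\cE|\le h}\ \prod_{i\notin\cE}Q_i(y_i\mid x').
\]
The function $\nu$ does not depend on $j$, and $\sum_y\nu(y)=\sum_{i\le h}\binom mi2^i\le(2m+1)^h$. For each $y$, at most one position $j$ makes the decoder correct. Finally, the conditioned load has reach at most $De^t$ with probability $N(t)/k$.
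\end{proof}

The next lemma produces positives whose pools are masked by other positives. Bounding its mean by positive correlation is the method of disguised items from \cite{mezard,aldridge,optimal}. From now on, let $M=(n/k)\ln^2n$. Repeated pools are counted with multiplicity.

\begin{lemma}\label{lem:mask}
Let $\cF$ be a family of at most $n$ pools of size at most $M$, and let $\cU$ be the set of samples lying in at most $\ln^4n$ of them. For $j\in\cU$, let $\cF_j\subseteq\cF$ consist of pools containing $j$. Let each $j\in\cU$ be \emph{active} with probability $q\le k/n$ and \emph{marked} with probability $\pi_j$, all independently. Let $Z$ count the active and marked $j\in\cU$ such that every pool of $\cF_j$ contains another active member of $\cU$. If
\[
 \zeta=\sum_{j\in\cU}q\pi_j\prod_{\cP\in\cF_j}\Big(1-(1-q)^{|\cP\cap\cU|-1}\Big)\ge\ln^{12}n,
\]
then $Z\ge\zeta/2$ w.h.p.
\end{lemma}
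\begin{proof}
Harris' inequality gives $\EE Z\ge\zeta$. Let $Z_l$ be the count after $l$ is made inactive. It does not depend on the variables attached to $l$, so the Efron--Stein inequality \cite[Theorem~3.1]{blm} gives $\operatorname{Var}Z\le\EE\sum_l(Z-Z_l)^2$.

A counted sample $j$ is lost for at most $1+|\cF_j|$ choices of $l$. Hence $\sum_l(Z-Z_l)\le(1+\ln^4n)Z$. Except with probability $n2^{-6\ln^2n}$, each pool of $\cF$ has at most $6\ln^2n$ active members. In that case $0\le Z-Z_l\le1+6\ln^6n$, because a lost sample is $l$ itself or an active sample sharing a pool of $\cF$ with $l$. The sum of squares never exceeds $n^3$. Thus $\operatorname{Var}Z=\cO(\ln^{10}n)\,\EE Z+o(1)$, and Chebyshev's inequality finishes the proof.
\end{proof}

We apply Lemma~\ref{lem:mask} through the following coupling. Give every sample an independent uniform label in $[0,1]$ and an independent log-normal \emph{potential} load. Let $\cS$ consist of the $k$ samples with the smallest labels, which receive their potential loads. Let $\cS_0$ consist of the samples with label at most $q_0=(1-1/\ln n)k/n$. By the Chernoff bound, w.h.p.\ $|\cS_0|\le k$, and then $\cS_0\subseteq\cS$.

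For distributions $Q,Q'$ on a finite set, let $\rho=\sum_y\sqrt{Q(y)Q'(y)}$ be their Hellinger affinity. It is multiplicative over independent coordinates. Split the sum according to whether $Q(y)\le KQ'(y)$, and apply the Cauchy--Schwarz inequality to the first part. This gives the standard bound
\begin{equation}\label{eq:affinity}
 \sqrt{Q\{y:Q(y)\le KQ'(y)\}}\ \ge\ \rho-K^{-1/2}.
\end{equation}
The last lemma shows that dispensing errors conceal a weak positive in a large pool. It uses smoothing by convolution of densities of bounded variation, as in \cite{bcg}.

\begin{lemma}\label{lem:smooth}
Fix $x$, a pool $\cP$ and a positive $j\in\cP$. Let $\cA\subseteq\cP\setminus\{j\}$ be a nonempty set of samples with reaches at least $\beta\ge2$ and total reach $X$. Let $\rho$ be the affinity between the laws of the outcome of $\cP$ under $x$ and $x^{(j)}$. Then
\[
 1-\rho\le\begin{cases}C\lambda_j/X,&\text{if }\max_{l\in\cA}\lambda_l\ge X/3,\\[2pt]
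 C\lambda_j^2/(\beta X),&\text{otherwise,}\end{cases}
\]
where $C$ depends only on $\sigma_\epsilon$ and $\emax$.
\end{lemma}
\begin{proof}
Let $F$ and $f$ be the distribution function and density of
\[
 Y=\sum_{l\in\cP}(1+\epsilon_l)\big(x^{(j)}_l/\LOD-1\big),
\]
and put $a=\kappa\lambda_j$. The pool is negative with probability $F(0)$ under $x^{(j)}$, and with some probability $F'\in[F(-a),F(0)]$ under $x$. Moreover,
\begin{equation}\label{eq:hell}
 1-\rho=\tfrac12\Big(\sqrt{F(0)}-\sqrt{F'}\Big)^2+\tfrac12\Big(\sqrt{1-F'}-\sqrt{1-F(0)}\Big)^2\le F(0)-F'.
\end{equation}

The truncated Gaussian density is log-concave. Convolution preserves log-concavity, and a log-concave density on $\mathbb R$ with variance $V$ is at most $V^{-1/2}$ \cite[Section~5]{lv}. For $l\in\cA$ we have $x_l/\LOD-1\ge\lambda_l/2$. So for nonempty $\cA'\subseteq\cA$, the part of $Y$ indexed by $\cA'$ has density at most
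\begin{equation}\label{eq:density}
 \cO\Big(\big(\textstyle\sum_{l\in\cA'}\lambda_l^2\big)^{-1/2}\Big).
\end{equation}
This density is unimodal, so its total variation obeys the same bound.

In the first case, \eqref{eq:density} gives $f=\cO(1/X)$, and the claim follows from \eqref{eq:hell}.

In the second case, split $\cA$ greedily into two sets, each of total reach at least $X/3$. For each set, \eqref{eq:density} is $\cO((\beta X)^{-1/2})$. The convolution of two densities is Lipschitz, with constant at most the supremum of one times the total variation of the other. Further convolution preserves this property. Hence $f$ is $\Lambda$-Lipschitz with $\Lambda=\cO(1/(\beta X))$. Integrating $f(t\pm w)\ge f(t)-\Lambda w$ shows that $F(t)$ and $1-F(t)$ are both at least $f(t)^2/(2\Lambda)$. Consequently $\sqrt F$ and $\sqrt{1-F}$ are $\sqrt{\Lambda/2}$-Lipschitz, and \eqref{eq:hell} gives $1-\rho\le\Lambda a^2/2$.
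\end{proof}

\section{Proof of Lemma~\ref{lem:large}}\label{app:large}
Increasing $\xi$ preserves the hypothesis, so we may assume $\xi n/k\to\infty$. We treat the two terms of \eqref{eq:m0} separately.

\subsection{The Case $m_0=k\log_2(n/k)$}
A pool of size at most $\xi n/k$ is positive with probability at most $\xi$. By Markov's inequality, w.h.p.\ at most $\sqrt\xi\,m$ such pools are positive. So w.h.p.\ $y$ lies in a fixed set of $2^{(1-\delta)m_0+o(m)}$ vectors. Each vector is decoded to one support, while there are $\binom nk\ge2^{m_0}$ equally likely supports. Since $m=\cO(m_0)$, recovery fails.

\subsection{The Case $m_0=k\ln k/\ln^22$}
This is the disguised-item bound of \cite{optimal}, refined so that small pools do not count. Call a reach \emph{strong} if it is at least $2M$. Since $n/D=\cO(k\ln n)$, we have $2M\le D\ln^4n$. By Lemma~\ref{lem:loads}, a potential reach fails to be strong with probability at most $n^{o(1)}/k$. Call a sample active if it lies in $\cS_0$ and its potential reach is strong. This happens independently with probability $q\sim k/n$, where $q\le k/n$.

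By the Chernoff bound, w.h.p.\ every pool of size $d>M$ has at least $1+dk/(2n)$ active members. After removing any one of them, the others have total reach at least $d\ln^2n$. By \eqref{eq:sure}, w.h.p.
\begin{equation}\label{eq:huge}
 \text{every pool larger than $M$ is surely positive under $x$ and under every $x^{(j)}$.}
\end{equation}

Let $\cF$ consist of all pools of size at most $M$, and define $\cU$ as in Lemma~\ref{lem:mask}. Then $n-|\cU|\le mM/\ln^4n=o(n)$. Write $d_\cP=|\cP\cap\cU|$. Let $\cJ$ be the set of members of $\cU$ lying in no pool with $d_\cP=1$, so that $|\cJ|\ge|\cU|-m\sim n$. Take $\pi_j=\mathbb I(j\in\cJ)$, and let $\cF_j$ consist of all pools of $\cF$ containing $j$. For $j\in\cJ$, put
\[
 a_j=-\sum_{\cP\in\cF_j}\ln\big(1-(1-q)^{d_\cP-1}\big).
\]
The function $\phi(z)=-z\ln(1-e^{-z})$ has maximum $\ln^22$ on $(0,\infty)$ and tends to $0$ as $z\to0$. We have
\[
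 \sum_{j\in\cJ}a_j\le\frac1q\sum_{\cP\in\cF:\,d_\cP\ge2}\frac{d_\cP}{d_\cP-1}\,\phi\big(q(d_\cP-1)\big).
\]
At most $(1-\delta)m_0$ summands have $d_\cP>\xi n/k$, and each of them is at most $\ln^22+o(1)$. The other summands are uniformly $o(1)$. Hence $\sum_{j\in\cJ}a_j\le(1-\delta+o(1))n\ln k$. Jensen's inequality gives
\[
 \zeta=q\sum_{j\in\cJ}e^{-a_j}\ge k^{\delta-o(1)}.
\]
By Lemma~\ref{lem:mask}, w.h.p.\ some positive $j$ has another strong positive in each of its pools of size at most $M$. By \eqref{eq:sure} and \eqref{eq:huge}, it is $(0,1)$-hidden. Lemma~\ref{lem:hidden} bounds the success probability by $o(1)+k/(n-k+1)=o(1)$.\qed

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}
Write $r=r_-$, $\psi=\psi_r$ and $v=u/g$. Since $u\to\infty$, we have $kD/n=e^{-u}$, $\psi=o(g)$ and $m=o(n)$. Choose constants $\eta,T>0$ such that
\begin{equation}\label{eq:etaT}
 e^{-2\eta}(1-e^{-T})>1-\delta/2.
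\end{equation}
All estimates below are uniform in the sample $j$.

\subsection{Many Samples Lie in Too Few Small Pools}
Let $\cF$ consist of the pools of size at most $De^{T+2\eta}$, and define $\cU$ as in Lemma~\ref{lem:mask}. These pools have total size $\cO(n\psi)$, so $|\cU|\sim n$. For $j\in\cU$, put
\[
 b_j=\sum_{\cP\in\cF:\,j\in\cP}\frac D{|\cP|},\qquad w_j=\sum_{\cP:\,j\in\cP}\frac D{|\cP\cap\cU|},
\]
where the second sum runs over all pools of the design. Then $\sum_jb_j\le D|\cF|\le(1-\delta)n\psi$ and $\sum_jw_j\le Dm=\cO(n\psi)$. By Markov's inequality, there is $\cJ\subseteq\cU$ with $|\cJ|\ge\delta n/4$ such that
\begin{equation}\label{eq:weights}
 b_j\le(1-\delta/2)\psi,\qquad w_j=\cO(\psi)=o(g)\qquad(j\in\cJ).
\end{equation}

For each $j\in\cJ$ there is an integer $0\le i_j\le T/v$ such that $j$ lies in at most $r+i_j-1$ pools of size at most $De^{i_jv+2\eta}$. Otherwise, the $(r+i)$-th smallest pool containing $j$ would have size at most $De^{iv+2\eta}$ for every $0\le i\le T/v$. This would give
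\[
 b_j\ge e^{-2\eta}\Big(r-1+\sum_{0\le i\le T/v}e^{-iv}\Big)\ge e^{-2\eta}(1-e^{-T})\psi,
\]
contrary to \eqref{eq:etaT} and \eqref{eq:weights}. Partition these at most $r+i_j-1$ pools into families $\cE_j$ and $\cF_j$ with $|\cE_j|\le r-1$ and $|\cF_j|\le i_j$.

\subsection{Many of Them Are Weak, Masked Positives}
Call $j\in\cJ\cap\cS$ a \emph{candidate} if $\lambda_j\le De^{i_jv+\eta}$ and every pool of $\cF_j$ contains another positive. Apply Lemma~\ref{lem:mask} with the members of $\cS_0$ active, so that $q=q_0\ge k/(2n)$. Mark $j$ if $j\in\cJ$ and its potential reach is at most $De^{i_jv+\eta}$. For $j\in\cJ$, Lemma~\ref{lem:loads} gives
\[
 \pi_j=k^{-1}\exp\big(i_ju+\eta g+o(g)\big).
\]
For $\cP\in\cF_j$ and $d=|\cP\cap\cU|$, we have $d\ge D/w_j\ge2$ and $qd=o(1)$. Therefore
\[
 1-(1-q)^{d-1}\ge\frac{qd}4\ge\frac{e^{-u}d}{8D}\ge\exp(-u-3-D/d).
\]
Since $i_j\le Tg/u=o(g)$, the product over $\cF_j$ is at least $\exp(-i_j(u+3)-w_j)=\exp(-i_ju-o(g))$. Hence $\zeta\ge(\delta/8)e^{\eta g-o(g)}$, and w.h.p.\ there are at least $e^{\eta g/2}$ candidates.

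Put $\beta=D\ln^2n$. Call a positive \emph{light} if its reach is less than $\beta$; every candidate is light. Call a pool \emph{local} if its size is at most $Dn^{\theta/3}$. By Lemma~\ref{lem:loads}, w.h.p.\ there are $n^{o(1)}$ light positives and all reaches are at most $Dn^{o(1)}$. Two given samples are both light positives with probability at most $n^{-2+o(1)}$. The expected number of local pools with two light positives is thus at most
\[
 mD^2n^{2\theta/3-2+o(1)}\le n^{-\theta/3+o(1)}.
\]
W.h.p.\ there is no such pool. From now on, fix $x$ with all these properties.

\subsection{The Other Pools Reveal Little}
Let $j$ be a candidate, and let $\cP\notin\cE_j$ be a pool of size $d$ containing $j$. Let $\rho_\cP$ be the affinity between the laws of its outcome under $x$ and $x^{(j)}$. We claim that
\begin{equation}\label{eq:rho}
 \rho_\cP\ge e^{-\cO(D/d)}\ \text{ if $\cP$ is local},\qquad
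 \rho_\cP\ge1-\cO\Big(\frac D{d\ln^2n}\Big)\ \text{ otherwise}.
\end{equation}

\emph{Case 1: $d\le\beta/2$ and $\cP$ contains another positive.} The pool is local, so the other positive is not light. By \eqref{eq:sure}, the outcome is $1$ under both laws, and $\rho_\cP=1$.

\emph{Case 2: $d\le\beta/2$ and $\cP$ contains no other positive.} Then $\cP\notin\cE_j\cup\cF_j$, so $d>De^{i_jv+2\eta}\ge e^\eta\lambda_j$. Under $x^{(j)}$ the outcome is $0$. If $d>\kappa\lambda_j$, the same holds under $x$, and $\rho_\cP=1$. Otherwise $d=\cO(D)$. With probability bounded away from zero, the dispensing error of $j$ satisfies $1+\epsilon\le e^{\eta/2}(1-\emax)$. Independently, by symmetry, the other members have volume at least $d-1>e^{\eta/2}\lambda_j$ with probability $1/2$. When both events occur, the pool is negative under $x$. So $\rho_\cP$ is bounded away from zero, which proves \eqref{eq:rho} because $d=\cO(D)$.

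\emph{Case 3: $d>\beta/2$.} The light members of $\cP$ have total reach $o(d)$. Indeed, this total is $\lambda_j=\cO(D)$ in a local pool, and at most $Dn^{o(1)}$ in any pool. Let $\cA$ be the set of the remaining positives in $\cP$, and let $X$ be their total reach. If $X<d/(2\kappa)$, then \eqref{eq:sure} makes the outcome $0$ under both laws. Otherwise, Lemma~\ref{lem:smooth} gives $1-\rho_\cP=\cO(D/d)=o(1)$, which settles local pools. If $\cP$ is not local, then $X/3$ exceeds every reach. The second bound of Lemma~\ref{lem:smooth} then gives $1-\rho_\cP=\cO(D^2/(\beta d))$. This proves \eqref{eq:rho}.

\subsection{Some Candidate Is Hidden}
For a candidate $j$, consider the ratios $Q_i(y_i\mid x)/Q_i(y_i\mid x^{(j)})$ for the pools outside $\cE_j$ that contain $j$. Let $\Theta_j$ be their product over local pools, and $\Theta'_j$ their product over the other pools. By \eqref{eq:weights} and \eqref{eq:rho}, the corresponding affinities are at least $e^{-\cO(w_j)}=e^{-o(g)}$ and $1-\cO(w_j/\ln^2n)=1-o(1)$. Applying \eqref{eq:affinity} with $K=e^g$, we get
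\[
 \PP(\Theta_j\le e^g\mid x)\ge e^{-o(g)},\qquad\PP(\Theta'_j\le e^g\mid x)=1-o(1).
\]
No local pool contains two candidates, so the $\Theta_j$ are independent given $x$. There are at least $e^{\eta g/2}$ candidates, so w.h.p.\ one of them has $\Theta_j\le e^g$. Choose the first. This choice depends only on local outcomes, which are independent of the other outcomes given $x$. Hence w.h.p.\ it also has $\Theta'_j\le e^g$.

Pools that do not contain $j$ have ratio $1$, so this candidate is $(r-1,e^{2g})$-hidden. Its reach is at most $De^{T+\eta}$. By \eqref{eq:mpm}, $(r-1)\ln(k+n/D)<\ln n-\ln^{2/3}n$. Lemma~\ref{lem:hidden} now gives
\[
 \PP(\hat\cS=\cS)\le o(1)+\frac{N(T+\eta)e^{2g}(2m+1)^{r-1}}{n-k+1}
 \le o(1)+\exp\big(-\ln^{2/3}n+\cO(g)\big)=o(1).
\]
This proves Lemma~\ref{lem:small}.\qed

\section{Proofs of Theorem~\ref{thm:lower} and Its Corollaries}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
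It suffices to treat an arbitrary sequence of designs and decoders along which $m_1/m_0\to\omega\in[0,\infty]$. If $\omega<\infty$, then $m+n/D=\cO(k\ln n)$, since $n/D\le m_1$. If $\omega>0$, then $m=\cO(m_1)$. In that case also $u\to\infty$, since $m_1\le ke^u(r_-+g)$ and $g=o(\ln n)$.

If $\omega=0$, then $m\le(1-\delta/2)m_0$ and Lemma~\ref{lem:large} applies. If $\omega=\infty$, then $m\le(1-\delta/2)m_1$ and Lemma~\ref{lem:small} applies. Otherwise, divide the pools at the size $De^{u/2}=e^{-u/2}n/k$. Since $m\le(1-\delta)(m_0+m_1)$, either at most $(1-\delta)m_0$ pools exceed this size, or at most $(1-\delta)m_1$ pools do not. Lemma~\ref{lem:large} covers the first alternative and Lemma~\ref{lem:small} the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
The bounds on $m^*$ follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}. If $u=o(g)$, then \eqref{eq:psi} gives $m_1(r_\pm)\sim ng/(Du)$. If $c_n\to c\in(0,\infty)$, then $u\sim\frac12\ln\ln n$, which yields the formula in part~1. The function $e^u/u$ increases on $[1,\infty)$. So \eqref{eq:psi} also shows that $m_1(r_\pm)/m_0$ tends to $0$ if $c_n\to0$, and to $\infty$ if $c_n\to\infty$. This proves parts~1 and~2. In part~3 we have $u/g\to\infty$, $m_0=o(n/D)$ and $r_\pm=\lceil1/(1-\gamma)\rceil$.
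\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bernoulli}]
Suppose that $D\ge cn/k$ for a constant $0<c\le1$, and take $p=c/(8k)$ and $m=\lceil Ck\ln n\rceil$. W.h.p.\ all pools have size at most $D/4$ and all positives have reach at least $D/2$. The outcomes are then Boolean by \eqref{eq:sure}. Removing every sample that lies in a negative pool (the COMP decoder \cite{survey}) fails on Boolean outcomes with probability at most $n(1-p(1-p)^k)^m$. This is $o(1)$ for a large constant $C$.

Now suppose that $D=o(n/k)$ and $m=\cO(m^*)$. Then $u\to\infty$ and $m=o((n/D)\ln n)$. We pass to subsequences as needed. If $mp\le\frac14\ln k$, each positive is untested independently with probability at least $e^{-2mp}\ge k^{-1/2}$. W.h.p.\ some positive is untested, hence $(0,1)$-hidden, and recovery fails by Lemma~\ref{lem:hidden}.

Otherwise $np/D\to\infty$, and w.h.p.\ all pools have size at least $np/2$. If $m_0=\cO(m_1)$, Lemma~\ref{lem:small} applies. If $m_1=o(m_0)$, then $m+n/D=\cO(k\ln n)$. As in Appendix~\ref{app:large}, \eqref{eq:huge} holds w.h.p., and a positive fails to be strong with probability at most $n^{o(1)}/k$. The expected number of pools of size at most $M$ with two positives that are not strong is at most $mM^2n^{-2+o(1)}=o(1)$.

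Since $N(\ln2)\to\infty$, w.h.p.\ some positive $j$ has $\lambda_j\le2D$; it is not strong. Each pool containing $j$ is then larger than $M$, or contains a strong positive, or contains no other positive. In the first two cases it is surely positive under both $x$ and $x^{(j)}$. In the third case it is surely negative under both, by \eqref{eq:sure}. Thus $j$ is $(0,1)$-hidden, and recovery fails by Lemma~\ref{lem:hidden}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{dorfman} R. Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, pp.~436--440, 1943.
\bibitem{survey} M. Aldridge, O. Johnson, and J. Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, pp.~196--392, 2019.
\bibitem{optimal} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, ``Optimal group testing,'' \emph{Combin. Probab. Comput.}, vol.~30, 2021. Numbering follows arXiv:1911.02287.
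\bibitem{chen} J. Chen and J. Scarlett, ``Exact thresholds for noisy non-adaptive group testing,'' arXiv:2401.04884, 2024.
\bibitem{noisy} A. Coja-Oghlan, M. Hahn-Klimroth, L. Hintze, D. Kaaser, L. Krieg, M. Rolvien, and O. Scheftelowitsch, ``Noisy group testing via spatial coupling,'' arXiv:2402.02895, 2024.
\bibitem{thr1} R. van der Hofstad, N. M\"uller, and C. Riddlesden, ``An information-theoretic analysis of threshold group testing,'' arXiv:2606.11353, 2026.
\bibitem{thr2} A. Coja-Oghlan, R. van der Hofstad, L. Krieg, N. M\"uller, C. Riddlesden, and O. Scheftelowitsch, ``Algorithms for threshold group testing,'' arXiv:2606.27127, 2026.
\bibitem{select} T.-K. Tran, D. McMorrow, and J. Scarlett, ``Group testing with selectable thresholds,'' arXiv:2607.14448, 2026.
\bibitem{katona} G. Katona, ``On separating systems of a finite set,'' \emph{J. Combin. Theory}, vol.~1, pp.~174--194, 1966.
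\bibitem{gandikota} V. Gandikota, E. Grigorescu, S. Jaggi, and S. Zhou, ``Nearly optimal sparse group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{gebhard} O. Gebhard, M. Hahn-Klimroth, O. Parczyk, M. Penschuck, M. Rolvien, J. Scarlett, and N. Tan, ``Near-optimal sparsity-constrained group testing: Improved bounds and algorithms,'' arXiv:2004.11860, 2020.
\bibitem{tan} N. Tan, W. Tan, and J. Scarlett, ``Performance bounds for group testing with doubly-regular designs,'' arXiv:2201.03745, 2022.
\bibitem{gerbner} D. Gerbner, B. Keszegh, D. P\'alv\"olgyi, and G. Wiener, ``Density-based group testing,'' arXiv:1204.1464, 2012.
\bibitem{brault} V. Brault, B. Mallein, and J.-F. Rupprecht, ``Group testing as a strategy for the epidemiologic monitoring of COVID-19,'' arXiv:2005.06776, 2020.
\bibitem{lin} Y. Lin et al., ``Group testing enables asymptomatic screening for COVID-19 mitigation: Feasibility and optimal pool size selection with dilution effects,'' arXiv:2008.06642, 2020.
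\bibitem{source} J. Li, L. Chai, X. Rao, and H. Zhang, ``Robust recovery of sparse support in constrained group testing,'' arXiv:2609.20452, 2026.
\bibitem{companion} J. Li, L. Chai, and Y. Lai, ``Sparse identification for automatic large-scale screening: A constraint-aware framework with ultra fast decoding algorithm,'' arXiv:2609.21321, 2026.
\bibitem{mezard} M. M\'ezard, M. Tarzia, and C. Toninelli, ``Group testing with random pools: Phase transitions and optimal strategy,'' \emph{J. Stat. Phys.}, vol.~131, 2008.
\bibitem{aldridge} M. Aldridge, ``Individual testing is optimal for nonadaptive group testing in the linear regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bcg} S. G. Bobkov, G. P. Chistyakov, and F. G\"otze, ``Fisher information and the central limit theorem,'' \emph{Probab. Theory Related Fields}, vol.~159, 2014.
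\bibitem{lv} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol.~30, pp.~307--358, 2007.
\end{thebibliography}

\end{document}
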